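# Approximate DBSCAN in Few Bits: Lower Bounds, Compression, and Interaction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gan and Tao's approximate DBSCAN returns clusters sandwiched between the exact clusters at radii $\epsilon$ and $\epsilon(1+\rho)$. It relies on a range counting structure that keeps up to $\Theta(\rho^{-d})$ counters in each grid cell of diameter $\epsilon$. We ask how much of this information is necessary, for fixed $d\ge2$ and unrestricted $MinPts$.

If the data is split between two sites and only one message is sent, the sandwich guarantee requires $\Omega(\rho^{-d})$ bits per cell under the Euclidean norm. The counting structure itself, however, can be compressed. For every smooth, positively curved norm and every $\delta>0$, all its queries on a cell of $n$ points can be answered from $O(\rho^{-(d+1)/2-\delta}\,\mathrm{polylog}\,n)$ bits. A three-round protocol achieves the sandwich guarantee at the same cost per cell.

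The exponent $(d+1)/2$ is optimal for this class of norms: one of them forces $\Omega(\rho^{-(d+1)/2})$ bits per cell, with any number of rounds. For the Euclidean norm we prove $\Omega(\rho^{-d/2})$, which leaves a gap of $1/2$ in the exponent. The lower bounds are unconditional. Those for clustering use repeated points and a $MinPts$ polynomial in $1/\rho$.

**Keywords:** DBSCAN, Approximate Range Counting, Communication Complexity

## 1. INTRODUCTION

DBSCAN [8] calls a point dense if at least $MinPts$ points lie within distance $\epsilon$ of it, and forms clusters by linking nearby dense points. Gan and Tao [11] allowed a relative error $\rho$ in the radius, and obtained linear expected time for constant $\rho$, $d$ and $MinPts$. Their *sandwich theorem* places the output between two exact clusterings.

Their main tool is the *approximate range count query*. Given a center $q$, it returns any integer between the numbers of points in the balls $B(q,\epsilon)$ and $B(q,\epsilon(1+\rho))$.

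### 1.1 The Price of the Grid

Lemma 5 of [11] answers these queries by cutting each cell of diameter $\epsilon$ into $\Theta(\rho^{-d})$ subcells and counting the points in each. At the recommended $\rho=0.001$, a cell in 3D has about a billion subcells.

The usual ways of summarizing points do not shrink this table. When the shell between the two balls is empty, the answer must be *exact*, however many points lie inside. Sampling introduces additive error, and keeping only extreme points loses the counts. We know of no earlier bound below $\rho^{-d}$ that is polylogarithmic in the number of points. This raises two questions:

1. How many bits does a cell need in order to answer all approximate range count queries?
2. If the points are held at several sites, how many bits must be exchanged to obtain the sandwich guarantee?

### 1.2 Our Contributions

The table gives our bounds in bits per occupied cell. Upper bounds omit factors polylogarithmic in $n$, and $\delta>0$ is any constant. A norm is *round* if its unit sphere is $C^\infty$ and has positive Gaussian curvature everywhere.

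| Task | Lower bound | Upper bound |
|---|---|---|
| One message, Euclidean norm | $\rho^{-d}$ | $\rho^{-d}$ (the grid) |
| Counting or interactive clustering, Euclidean norm | $\rho^{-d/2}$ | $\rho^{-(d+1)/2-\delta}$ |
| Counting or interactive clustering, worst round norm | $\rho^{-(d+1)/2}$ | $\rho^{-(d+1)/2-\delta}$ |

First, we prove the lower bounds. The communication bounds hold for randomized protocols that merely decide whether a cluster exists. They use repeated points and $MinPts=\rho^{-O(1)}$.

Second, we compress the counting structure to roughly the square root of its size. This is our main technical result. Sampling suffices for a query whose shell is well populated. We show that, after at most half of the points are set aside, all other queries come close to the data only inside a few small regions, where we can recurse.

Third, we turn the compressed structure into a three-round clustering protocol for every $MinPts$. Interaction therefore saves a polynomial factor in $1/\rho$ in every dimensionality $d\geq 2$.

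These results concern bits, not running time. The polylogarithmic factors have large exponents, and we make no claim of practicality.

### 1.3 Paper Organization

Section 2 gives definitions and earlier results. Section 3 proves the lower bounds. Section 4 presents the compressed structure and the protocol, and Section 5 concludes. The appendix proves the incidence lemma used in Section 4.

## 2. RELATED WORK

Section 2.1 defines the problems, Section 2.2 reviews previous bounds, and Section 2.3 states the results we use without proof.

### 2.1 Definitions

Let $P$ be a multiset of at most $n$ points in $\mathbb R^d$, where $n\ge2$ and $d\ge2$ is fixed. Distances and closed balls $B(q,\epsilon)$ refer to a round norm $\|\cdot\|$, while $|\cdot|$ is Euclidean length. We write $x=(\bar x,x_d)$, denote the coordinate vectors by $e_i$, and assume $0<\rho\le1$. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\gtrsim$ may depend on $d$, $\delta$ and the norm. We fix a grid whose *cells* are cubes of diameter $\epsilon$.

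A point $p\in P$ is *core* at radius $\epsilon$ if $|P\cap B(p,\epsilon)|\ge MinPts$. Join core points that are within distance $\epsilon$. A *cluster* is a connected component together with all points of $P$ within distance $\epsilon$ of it.

**DEFINITION 1.** *A **summary** of a multiset $P$ inside one cell is a bit string from which, for every $q\in\mathbb R^d$, one can decode an integer between $|P\cap B(q,\epsilon)|$ and $|P\cap B(q,\epsilon(1+\rho))|$. The decoder knows the norm, the cell, $\epsilon$, $\rho$ and $n$.*

**DEFINITION 2.** *A **sandwich clustering** is a family $\mathscr C$ of non-empty subsets of $P$ such that:*

- *every cluster at radius $\epsilon$ is contained in a member of $\mathscr C$;*
- *every member of $\mathscr C$ is contained in a cluster at radius $\epsilon(1+\rho)$.*

This is the guarantee of Theorem 3 in [11]. Testing whether $\mathscr C$ is empty solves the following problem.

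**PROBLEM 1 (CLUSTER DETECTION).** *Answer yes if there is a cluster at radius $\epsilon$, and no if there is none at radius $\epsilon(1+\rho)$. Otherwise, either answer is allowed.*

### 2.2 Previous Bounds

**Range Counting.** Arya and Mount [3] introduced queries with an uncertain boundary. Da Fonseca and Mount [10] studied a boundary of fixed width, as here, and their structures for counting have size at least that of the grid. Better dependence on $\rho$ is known when multiplicities do not matter, as for extent measures [1] and idempotent semigroups [2, 10]. Wei and Yi [22] studied the bit complexity of orthogonal range counting with additive error, which is a different guarantee.

**DBSCAN.** For constant $MinPts$, de Berg et al. [4] improved the dependence of the running time on $\rho$, and Cheng et al. [6] recently gave a near-linear exact algorithm in 3D. Massively parallel [13] and streaming [18] algorithms are known for small $MinPts$. Gan and Tao [12] observed that the sandwich guarantee survives when core points are also identified by approximate counts. Our protocol uses that observation.

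**Incidences.** Cohen, Pohoata and Zakharov [7] proved lower bounds on incidences between points and tubes in the plane. We borrow their scheme: exclude concentration in rectangles of all side ratios, prove an initial estimate at a coarse scale, and transfer it to a fine scale by a high-low inequality [14]. We need curved surfaces in every dimensionality, and obtain the initial estimate differently. The exponents $d/2$ and $(d+1)/2$ arise here for the same reasons as in Falconer's work on distance sets [9], namely a lattice example and an $L^2$ estimate.

### 2.3 Some Known Results

Randomized protocols may err with probability $1/3$.

**Index [16].** If Alice has $M$ bits and Bob has an index, a single randomized message that lets Bob output the indexed bit needs $\Omega(M)$ bits.

**Disjointness [15].** Deciding whether two subsets of an $M$-element set intersect needs $\Omega(M)$ bits of randomized communication, with any number of rounds.

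**Shattering [19].** A family of subsets of a $U$-element set with VC-dimension $\Delta$ has at most $(U+1)^\Delta$ members.

**Approximations [17].** Suppose that any $k$ ranges of a finite set system divide the ground set into $O(k^2)$ classes. Then, for $0<\eta\le1/2$, some subset of size $O(\eta^{-4/3}\log(1/\eta))$ estimates the fraction of elements in every range to within $\eta$.

**Positive Definiteness [20].** For $0<\gamma\le2$, the kernel $|p|^\gamma+|q|^\gamma-|p-q|^\gamma$ is positive semidefinite on Euclidean space.

## 3. LOWER BOUNDS

Section 3.1 treats one message, and Section 3.2 treats summaries and unrestricted interaction. Throughout this section, $\epsilon=1$, $\rho$ is sufficiently small, and $N\ge1$ is arbitrary. Alice and Bob each hold part of $P$. The hard inputs have $N\rho^{-O(1)}$ points in $O(N)$ cells, and $MinPts=\rho^{-O(1)}$ is fixed in advance.

### 3.1 One Message Needs the Whole Grid

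**THEOREM 1.** *Under the Euclidean norm and for a suitable $MinPts=\rho^{-O(1)}$, cluster detection on $O(N)$ cells by one randomized message from Alice to Bob needs $\Omega(N\rho^{-d})$ bits. The same bound holds for the memory of a one-pass streaming algorithm.*

**PROOF.** Take the $M=\Theta(\rho^{-d})$ points of $2\rho\mathbb Z^d$ in $B(0,1/10)$, and make $N$ far-apart copies. Alice encodes $NM$ bits as a subset of these locations. To query a location $x$, Bob puts $H=M+1$ points at each of the $2d$ *anchors* $x\pm e_i$. Set $MinPts=2dH$.

If Alice holds $x$, then $x$ is core at radius $1$. Every other point, including Bob's, is at distance at least $1+2\rho$ from some anchor. Its ball of radius $1+\rho$ therefore holds at most $(2d-1)H+M<MinPts$ points. So detection solves Index. A streaming algorithm gives a protocol by passing its memory from Alice to Bob. □

The bound is tight up to a factor $O(\log n)$ and the names of the cells. Alice can round her points to a grid, moving each by at most $\rho/4$, and send the counts. Bob then tests for a core point at radius $1+\rho/2$.

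### 3.2 Summaries and Any Number of Rounds

**THEOREM 2.** *The following statements hold with $\kappa=d/2$ for the Euclidean norm, and with $\kappa=(d+1)/2$ for a certain round norm that depends only on $d$:*

- *Summaries of sets of $O(\rho^{-\kappa})$ points need $\Omega(\rho^{-\kappa})$ bits.*
- *For a suitable $MinPts=\rho^{-O(1)}$, randomized cluster detection on $O(N)$ cells needs $\Omega(N\rho^{-\kappa})$ bits, with any number of rounds.*

For both norms, $e_d$ will be the unique highest point of the unit ball. A *gadget* consists of a set $Q$ of *probes* and a set of $\rho^{-O(1)}$ *slots* containing $Q+e_d$, with three properties:

- **G1.** $Q$ lies in $B(0,1/10)$, and a translate of $Q$ fits in a cell. No distance between a probe and a slot lies in $(1,1+\rho]$.
- **G2.** The slots have nonnegative integer weights $w\le\rho^{-O(1)}$, positive on $Q+e_d$, such that all balls $B(q,1)$ with $q\in Q$ have the same weight.
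- **G3.** Every slot is farther than $1+\rho$ from one of the two anchors $\pm0.9e_d$.

**LEMMA 1.** *A gadget with $M$ probes gives lower bounds of $\Omega(M)$ for summaries of at most $M$ points, and $\Omega(NM)$ for cluster detection.*

**PROOF.** For $v\in\{0,\dots,M\}^Q$, put $v(q)$ points at each slot $q+e_d$. Let $n_v(q)$ be the number of these points in $B(q,1)$. It equals $v(q)$ plus a sum of values $v(q')$ with $q'_d<q_d$. Hence $n_v$ determines $v$, by induction on height. By G1, a summary must return each $n_v(q)$ exactly. Taking $v\in\{0,1\}^Q$ proves the first claim.

The sets $\{(q,j):1\le j\le n_v(q)\}$ are $(M+1)^M$ distinct subsets of $Q\times\{1,\dots,M^2\}$. They therefore shatter some $\Delta\ge M/3$ pairs $(q_i,j_i)$. The probes $q_i$ are distinct, because two thresholds at one probe cannot be shattered. For each $Y\subseteq\{1,\dots,\Delta\}$, choose $v_Y$ such that $n_{v_Y}(q_i)\ge j_i$ exactly when $i\in Y$.

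Let Alice and Bob have sets $X,Y\subseteq\{1,\dots,\Delta-1\}$, and let $Y^c$ be the complement of $Y$ in $\{1,\dots,\Delta\}$.

1. Alice puts one point at $q_i$ for each $i\in X$, and $\Delta-|X|$ points at $q_\Delta$.
2. Bob fills the slots with multiplicities $Mw+v_Y-v_{Y^c}$. These are nonnegative by G2.
3. Bob puts $H$ points at each anchor, where $H=\rho^{-O(1)}$ is a fixed number exceeding the total of all other points.

Let $W$ be the common weight of the balls under $Mw$, and set $MinPts=2H+W+\Delta$.

Each point of Bob misses an anchor even at radius $1+\rho$, so it is not core. The ball $B(q_i,1)$ contains both anchors and all $\Delta$ points of Alice. The slots contribute at least $W+1$ points to it if $i\in Y$, and at most $W-1$ otherwise. By G1, nothing is added at radius $1+\rho$. Thus, at either radius, a cluster exists exactly when $X\cap Y\ne\emptyset$.

With $N$ far-apart copies, detection solves Disjointness on $N(\Delta-1)$ elements. □

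**Proof of Theorem 2.** Let $k=\lfloor1/(2\sqrt\rho)\rfloor$, so that $k^{-2}\ge4\rho$. Let $c$ be the reciprocal of a large constant integer.

*Case 1: The Euclidean norm.* The probes are the points of $\mathbb Z^d/k$ with $|x|\le c$, so $M=\Theta(\rho^{-d/2})$. The slots are the lattice points with $1/2\le|x|\le3/2$, each of weight 1.

Squared distances are multiples of $k^{-2}$, which gives G1. All the balls $B(q,1)$ contain equally many lattice points, contain $B(0,1/2)$, and lie in $B(0,3/2)$. This gives G2. The squared distances from a slot $x$ to the two anchors average $|x|^2+0.81\ge1.06$, which gives G3.

*Case 2: A norm with parabolic caps.* We adapt Valtr's construction of a norm with many unit distances [21]. The ellipsoid $x_d^2+2|\bar x|^2\le1$ has boundary $|x_d|=1-|\bar x|^2+O(|\bar x|^4)$ near its poles. Remove the error term with a smooth radial cutoff that equals 1 for $|\bar x|\le c_0$ and vanishes for $|\bar x|\ge2c_0$. Second derivatives change by $O(c_0^2)$. For a small constant $c_0$, we obtain a round norm whose unit ball, within $|\bar x|\le c_0$, is given by
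$$|x_d|+|\bar x|^2\le1.$$

Take $c$ much smaller than $c_0^2/d$. The probes are the points of the lattice $(\mathbb Z/k)^{d-1}\times(\mathbb Z/k^2)$ with $|x|\le c$, so $M=\Theta(\rho^{-(d+1)/2})$.

Let $T=\{\bar q:q\in Q\}$, and fix $h\in(\mathbb Z/k)\cap[c_0/4,c_0/2]$. The slots form columns indexed by $j\in(\mathbb Z/k^2)\cap[-3c,3c]$:

- For each $t\in T\cup\{\pm he_1,\dots,\pm he_{d-1}\}$, there are slots $(t,1-|t|^2+j)$. Such a slot lies in $B(q,1)$ exactly when $j\le\sigma_t(q):=q_d-|\bar q|^2+2t\cdot\bar q$.
- There are slots $(0,-1-j)$. Such a slot lies in $B(q,1)$ exactly when $j\le\sigma^-(q):=-q_d-|\bar q|^2$.

These slots include $Q+e_d$. For a difference $x$ between a slot and a probe, $|x_d|+|\bar x|^2$ is a multiple of $k^{-2}$. If $1<\|x\|\le1+\rho$, this quantity would lie in $(1,1+2\rho]$, which is impossible. This gives G1. Every slot has last coordinate at least $1/2$ in absolute value, and $\|x\|\ge|x_d|$ for all $x$. This gives G3.

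For G2, note that each of the functions $\sigma$ takes values in $(\mathbb Z/k^2)\cap[-3c,3c]$. Let $g$ be nondecreasing on $[-4c,4c]$. Giving slot $j$ of a column the weight $g(j)-g(j-k^{-2})$ contributes $g(\sigma(q))$ to the weight of $B(q,1)$, up to an additive constant. With $g_\pm(j)=8cj\pm j^2$, we can thus realize both
$$E_1=\sum_{t\in T}(\sigma_t+\sigma^-)=-2|T|\,|\bar q|^2$$
and
$$E_2=\sum_{i=1}^{d-1}\big[g_+(\sigma_{he_i})+g_+(\sigma_{-he_i})+2g_-(\sigma_0)+32c\,\sigma^-\big]=8h_0|\bar q|^2,$$
where $h_0=h^2-8(d-1)c>0$.

The combination $4h_0E_1+|T|E_2$ vanishes identically, and its weights are positive on all columns over $T$. They have a common denominator $O(k^6)$. Clearing it gives G2.

Lemma 1 now proves the theorem in both cases. □

**Remark.** The formulation in Problem 2 of [11] keeps core points exact, so its output is empty exactly when no point is core at radius $\epsilon$. It therefore solves detection at every precision. By Theorem 2, for unrestricted $MinPts$ it needs $n^{\Omega(1)}$ bits on $O(1)$ cells, even when its own $\rho$ is constant. This is why we work with Definition 2.

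## 4. COMPRESSING THE GRID

We will prove:

**THEOREM 3.** *For every fixed $d\ge2$, round norm and $\delta>0$, any multiset of at most $n$ points in a cell has a summary of $O(\rho^{-(d+1)/2-\delta}\log^{O(1)}n)$ bits.*

Section 4.1 puts the problem in a form that survives rescaling. Section 4.2 confines the difficult queries to a few subproblems. Section 4.3 builds the summary, and Section 4.4 applies it to DBSCAN.

We may assume $\delta\le1/4$. Put
$$m=d-1,\qquad s=\tfrac{d+1}2+\delta,\qquad L=C+\log_2(n/\rho),\qquad K=L^4,$$
where $C$ is a sufficiently large constant. Let $r$ be the largest power of two with
$$r^\delta\le K^{-2-2m/\delta}.\tag{1}$$
Thus $1/r=L^{O(1)}$. It suffices to achieve $L^{O(1)}\rho^{-s}$ bits, since powers of $\log(1/\rho)$ can be absorbed by adjusting $\delta$.

### 4.1 Instances and Blocks

A *phase* is a smooth function $\Phi$ on $[-2,3]^m\times[-2,3]^m$ such that:

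- $\Phi(a,0)=\Phi(0,b)=0$;
- the entries of $\partial_a\partial_b\Phi-\mathrm{Id}$, and their derivatives up to order $4d$, are at most $r$ in absolute value.

By integration, $\Phi-a\cdot b$ and its derivatives up to order $4d$ are $O(r)$. For a *point* $x=(a,y)$ and a *query* $z=(b,h)$ in $[0,1)^m\times\mathbb R$, define
$$F(x,z)=y-h-\Phi(a,b).$$

**DEFINITION 3.** *An **instance** consists of a phase, a multiset $X\subset[0,1)^d$ of at most $n$ points, and a tolerance $\tau\in[\rho/16,1]$ that is a power of two. A **legal answer** to a query $z$ is a real number between*
$$lo(z)=\#\{x\in X:F(x,z)\le-\tau\}\quad\text{and}\quad hi(z)=\#\{x\in X:F(x,z)\le\tau\}.$$

Legal answers for the parts of a partition of $X$ add up to a legal answer for $X$.

**Reduction to Instances.** Scale so that $\epsilon(1+\rho/2)=1$. Round points and queries to a grid, moving each by at most $\rho/16$. It now suffices to return a number between the counts at radii $1-\rho/8$ and $1+\rho/8$, and to round it down. Queries far from the cell have answer 0. Only $\rho^{-O(1)}$ locations of points and queries remain.

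Let $w=cr$ for a small constant $c$. Cut space into cubes of side $cw$, and treat each pair of a point cube and a query cube separately. If no two of their locations are at distance exactly 1, then all distances are below 1 or all are above 1. One counter suffices in that case.

Otherwise, take locations with $\|p_0-q_0\|=1$. Choose affine coordinates in which $q_0=0$, $p_0=e_d$, and the unit ball near $e_d$ is $x_d\le g(\bar x)$, with
$$g(0)=1,\qquad\nabla g(0)=0,\qquad\nabla^2g(0)=-\mathrm{Id}.$$
By roundness and compactness, the coordinate changes, their inverses and the derivatives of $g$ are bounded uniformly, on a neighborhood of uniform size.

Write $\bar p=w(a-o)$ and $\bar q=w(b-o)$, where $o=(\frac12,\dots,\frac12)$, and set
$$y=\frac{p_d-g(wa)}{w^2},\qquad h=\frac{q_d+g(-wb)-1}{w^2},$$
$$\Phi(a,b)=\frac{g(w(a-b))-g(wa)-g(-wb)+1}{w^2}.$$
Since $\partial_a\partial_b\Phi=-\nabla^2g(w(a-b))$, this is a phase for small $c$. Moreover, $w^2F=p_d-q_d-g(\bar p-\bar q)$. Hence, for $|t|\le1$,
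$$F(x,z)\le t\iff p\in B(q+w^2te_d,1).\tag{2}$$

A legal answer with $\tau\in(\rho/16,\rho/8]$ is therefore acceptable. We have $y=O(1/w)$, so we split the points by $\lfloor y\rfloor$ and shift $y$ and $h$ by that integer. Altogether there are $L^{O(1)}$ instances.

**Blocks.** A *block* $R=(A,D,I)$ consists of dyadic cubes $A,D\subseteq[0,1)^m$, with sides $u,v$ and lowest corners $a_0,b_0$, and a dyadic interval $I=[y_0,y_0+uv)$. Its *size* is $|R|=uv$. A point $x$ lies in $R$ if $a\in A$ and $y-\Phi(a,b_0)\in I$. A pair $(x,z)$ lies in $R$ if, in addition, $b\in D$.

We rescale a block by $a=a_0+ua^*$, $b=b_0+vb^*$ and
$$y^*=\frac{y-\Phi(a,b_0)-y_0}{uv},\qquad h^*=\frac{h+\Phi(a_0,b)-\Phi(a_0,b_0)-y_0}{uv},$$
$$\Phi^*(a^*,b^*)=\frac{\Phi(a,b)-\Phi(a,b_0)-\Phi(a_0,b)+\Phi(a_0,b_0)}{uv}.\tag{3}$$
The mixed Hessian of $\Phi^*$ at $(a^*,b^*)$ equals that of $\Phi$ at $(a,b)$, so $\Phi^*$ is a phase. Also $F^*=F/|R|$. Thus, if $|R|\ge\tau$, any multiset of points in $R$ becomes an instance of tolerance $\tau/|R|$, which serves all queries with $b\in D$.

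**LEMMA 2.** *In any instance obtained from $P$ by these steps, and for $0<\eta\le1/2$, $L^{O(1)}\eta^{-(d+1)/2}$ bits suffice to estimate $lo$ and $hi$ to within $\eta|X|$ for all rounded queries.*

**PROOF.** Store $|X|$ and a sample of $X$, naming each sampled point by its original grid location. For $d\ge3$, a sample of size $O(\eta^{-2}L)$ works, by Hoeffding's inequality and a union bound over the queries.

For $d=2$, the ranges are translates of the unit ball by (2). Two of their boundaries meet at most twice, so $k$ ranges form $O(k^2)$ classes. The approximation theorem of Section 2.3 applies, and $4/3\le3/2$. □

### 4.2 A Covering Lemma

Call a query *light* if $hi(z)-lo(z)\le r\tau|X|$. Lemma 2 will take care of all other queries. To handle the light ones, we use the following incidence bound, which is proved in the appendix.

**LEMMA 3.** *Let $\tau\le r^2$ be a power of two. Let $(x,z)$ be a finitely supported random pair with $x\in[0,1)^d$ and $|F(x,z)|\le r$. Suppose that:*

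- *$\Pr[(x,z)\in R]\le K|R|^s$ for every block $R$ of size at least $\tau$;*
- *$\Pr[z\in U]\le Kt^s$ for every dyadic cube $U$ of side $t\in[\tau,1]$.*

*Then an independent copy $(x',z')$ satisfies $\Pr[\,|F(x,z')|<\tau\,]>Kr\tau$.*

**LEMMA 4.** *For a non-empty instance with $\tau\le r^2$, there are a sub-multiset $X'$ with $|X'|\le|X|/2$, a family $\mathcal R$ of blocks of size at least $\tau$, and a family $\mathcal U$ of dyadic query cubes with sides in $[\tau,1]$, such that:*

1. *$\sum_{R\in\mathcal R}|R|^s+\sum_{U\in\mathcal U}\mathrm{side}(U)^s\le L^{-2}$.*
2. *If $x\in X\setminus X'$, $z$ is light and $|F(x,z)|\le r$, then $(x,z)$ lies in a block of $\mathcal R$, or $z$ lies in a cube of $\mathcal U$.*

**PROOF.** Consider the problem of covering all pairs $(x,z)$ with $x\in X$, $z$ light and $|F(x,z)|\le r$. Three kinds of sets are available:

- the pairs in a block $R$ of size at least $\tau$, at cost $|R|^s$;
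- the pairs whose query lies in a given dyadic cube of side $t\in[\tau,1]$, at cost $t^s$;
- the pairs that use a given element of $X$, at cost $1/|X|$.

Only finitely many of these sets are non-empty. Keeping one pair for each membership pattern makes the problem finite.

Suppose that the optimal fractional cover costs at least $1/K$. Linear programming duality gives nonnegative weights on the pairs, of total at least $1/K$, such that no set weighs more than its cost. After normalization, we have a random pair that satisfies the hypotheses of Lemma 3 and uses each element of $X$ with probability at most $K/|X|$. Since $z'$ is always light,
$$\Pr[\,|F(x,z')|<\tau\,]\le\frac K{|X|}\cdot r\tau|X|=Kr\tau.$$
This contradicts Lemma 3.

So some fractional cover costs less than $1/K$. Each pair belongs to at most $(\log_2(1/\tau)+2)^2\le L^2$ sets. The sets of fractional value at least $L^{-2}$ therefore form a cover of cost at most $L^2/K=L^{-2}$. Let $X'$, $\mathcal R$ and $\mathcal U$ be its elements, blocks and cubes. □

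### 4.3 The Summary

Since $F$ is 2-Lipschitz in each coordinate of $x$, a histogram on a grid of side $t/(4d)$ determines $F$ to within $t/2$ for every point.

**Structure.** An empty instance needs nothing. If $\tau>r^2$, store a histogram of side $\tau/(4d)$. It gives legal answers and takes $L^{O(1)}$ bits.

Otherwise, apply Lemma 4, put $Y=X\setminus X'$, and store the following, together with the names of the blocks and cubes.

1. The sample of Lemma 2 for $X$, with error $E=r\tau|X|/4$.
2. A recursive structure for $X'$, with the same tolerance.
3. For each cube $U=D\times[h_0,h_0+t)$ in $\mathcal U$, a structure that answers the queries in $U$ on $Y$. For such queries, $F(x,z)=y-\Phi(a,b_0)-h_0+O(t)$. The blocks $([0,1)^m,D,I)$ have size $t$ and partition $Y$. On all but $O(1)$ of them, $F$ has a fixed sign and $|F|>t\ge\tau$ throughout $U$. Store the total count of the negative ones, and recursive structures for the $O(1)$ remaining blocks.
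4. For each $R=(A,D,I)$ in $\mathcal R$, a recursive structure for a multiset $Y_R$. To define it, order $\mathcal R$ by decreasing side of $D$. Then $Y_R$ consists of the points of $Y$ that lie in $R$, but in no earlier block $(A',D',I')$ with $D'\supseteq D$.
5. Histograms of side $r/(4d)$ for $Y$ and for each $Y_R$, all in the coordinates of the current instance.

**Query.** Estimate $lo(z)$ and $hi(z)$ from item 1. If the second estimate exceeds the first by at least $2E$, return their midpoint. Otherwise, return the recursive answer for $X'$ plus an answer for $Y$, obtained as follows.

If $z$ lies in a cube of $\mathcal U$, use item 3 for one such cube. If not, add up the recursive answers for all $Y_R$ whose cube $D$ contains $b$. Subtract their histograms from that of $Y$, and add the number of remaining points whose estimated $F$ is negative.

**Correctness.** In the first case, the midpoint is at least $E$ away from both estimates, so it is legal. In the other case, $hi(z)-lo(z)<4E$, so $z$ is light. Item 3 is correct by construction. It remains to consider a light query outside all cubes of $\mathcal U$.

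The dyadic cubes containing $b$ are nested. Hence the multisets $Y_R$ used by the query are disjoint, and their union consists of all $x\in Y$ for which $(x,z)$ lies in a block of $\mathcal R$. By Lemma 4, every remaining point has $|F(x,z)|>r$. The histogram finds the correct sign for all of these points, so the sum is legal.

**Space Analysis.** Item 2 produces a chain $X,X',X'',\dots$ of at most $L$ instances. Call the instances created by items 3 and 4 along the whole chain its *children*, and let $t_i\ge\tau$ be the sizes of their blocks. By Lemma 4,
$$\sum_it_i^s\le L\cdot O(L^{-2})\le\tfrac12.$$
In particular, there are at most $\tau^{-s}$ children, and each has tolerance $\tau/t_i\ge2\tau$.

The samples, counters, names and histograms of the chain take at most $S\tau^{-s}$ bits, for some $S=L^{O(1)}$ that also covers the base case. By induction on $\log_2(1/\tau)$, the whole structure takes at most
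$$S\tau^{-s}+\sum_i2S(\tau/t_i)^{-s}\le2S\tau^{-s}$$
bits. Summing over the $L^{O(1)}$ initial instances proves Theorem 3. □

### 4.4 Clustering in Three Rounds

Suppose that $P$ is divided among any number of sites, which communicate by broadcast. Let $N$ be the number of pairs (site, cell) such that the site has a point in the cell.

**THEOREM 4.** *For every fixed $d\ge2$, round norm and $\delta>0$, and for every $MinPts$, a deterministic three-round protocol computes a sandwich clustering, with each site learning the labels of its own points. It sends $O(N\rho^{-(d+1)/2-\delta}\log^{O(1)}n)$ bits and $O(N)$ cell names.*

**Algorithm.** We run the cell graph method of [11, 12] on summaries.

1. Each site broadcasts a summary of its points in each cell. It then *marks* each of its points for which the answers of all summaries add up to at least $MinPts$.
2. Each site broadcasts a summary of its marked points in each cell. A point $p$ *reaches* a cell if one of these summaries for the cell returns a positive answer to the query $p$.
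3. For each of its cells, each site broadcasts the $O(1)$ cells reached by its marked points there. This defines an undirected graph on the cells that contain marked points.

Each connected component gives one member of $\mathscr C$, consisting of all points that reach one of its cells. The cost follows from Theorem 3.

**Correctness.** Every point that is core at radius $\epsilon$ is marked, and every point within distance $\epsilon$ of a marked point reaches that point's cell. So the core points of a cluster at radius $\epsilon$ lie in one component, and the whole cluster lies in the corresponding member.

Conversely, every marked point is core at radius $\epsilon(1+\rho)$. A point that reaches a cell is within that distance of a marked point in the cell. Since cells have diameter $\epsilon$, the marked points of a component are connected at radius $\epsilon(1+\rho)$. The corresponding member thus lies in a single cluster at that radius. □

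## 5. CONCLUSIONS

For unrestricted $MinPts$, the fine grid of approximate DBSCAN is essentially optimal when only one message may be sent. For counting, and for clustering in three rounds, its exponent can be lowered from $d$ to any constant above $(d+1)/2$. No method that works for all round norms can go below $(d+1)/2$.

We have not determined the Euclidean exponent, which lies between $d/2$ and $(d+1)/2$. By Theorem 2, improving the upper bound would require a property of the sphere beyond smoothness and positive curvature.

## APPENDIX: PROOF OF LEMMA 3

Section A.1 bounds the high frequencies of $F$. Section A.2 gives a lower bound on weighted incidences for the flat phase $a\cdot b$. Section A.3 combines them.

### A.1 High Frequencies

The next lemma is a form of the standard $L^2$ estimate behind [7, 9, 14].

**LEMMA 5.** *Let $\Lambda\ge1$, and let $\mu,\nu$ be compactly supported measures on $[0,1]^m\times\mathbb R$. Suppose that each has total mass at most $M_0$, and mass at most $M_1$ in every cube of side $1/\Lambda$. Then, for any phase, the function $\chi(\lambda)=\iint e^{i\lambda F(x,z)}d\mu(x)\,d\nu(z)$ satisfies*
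$$\int_{\Lambda\le|\lambda|\le2\Lambda}|\chi(\lambda)|\,d\lambda\lesssim\Lambda^{(d+1)/2}M_0M_1.$$

**PROOF.** For a suitable $\psi$ with $|\psi|\le1$, supported on $\Lambda\le|\lambda|\le2\Lambda$, the left side equals $\int G\,d\nu$, where
$$G(z)=\iint\psi(\lambda)e^{i\lambda F(x,z)}d\mu(x)\,d\lambda.$$
Let $\zeta\ge0$ be smooth, equal to 1 on $[0,2]^m$, and supported in $(-1,3)^m$. The Sobolev inequality on cubes of side $1/\Lambda$ gives
$$\int|G|^2d\nu\lesssim M_1\Lambda^d\sum_{|j|\le d}\int\zeta(b)\,\big|\Lambda^{-|j|}\partial^jG(z)\big|^2dz.$$

Each operator $\Lambda^{-|j|}\partial^j$ inserts into $G$ an amplitude that depends on $a$, $b$ and $\sigma=\lambda/\Lambda$. Its derivatives in $(b,\sigma)$ up to order $d+1$ are bounded. Apply Plancherel's theorem in $h$, replace $|\psi|^2$ by a smooth majorant supported on $1/2\le|\sigma|\le4$, and expand the square. Each integral in the sum is then at most
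$$\Lambda\iint\Big|\iint\mathcal A(a,a',b,\sigma)\,e^{i\Lambda\Psi}\,db\,d\sigma\Big|\,d\mu(x)\,d\mu(x').$$
Here $\mathcal A$ is a compactly supported amplitude with the same derivative bounds, and
$$\Psi=\sigma\big(y-y'-\Phi(a,b)+\Phi(a',b)\big).$$

We have $|\nabla_b\Psi|\gtrsim|a-a'|$ and $|\partial_\sigma\Psi|\ge|y-y'|-O(|a-a'|)$. Hence $|\nabla\Psi|\gtrsim|x-x'|$. The derivatives of $\Psi$ up to order $d+2$ are $O(|x-x'|)$. Integrating by parts $d+1$ times bounds the inner integral by $O((1+\Lambda|x-x'|)^{-d-1})$, whose integral against $\mu\times\mu$ is $O(M_0M_1)$.

Thus $\int|G|^2d\nu\lesssim\Lambda^{d+1}M_0M_1^2$, and Cauchy–Schwarz finishes the proof. □

### A.2 A Positivity Estimate

A triple $(a,b,y)$ represents the point $(a,y)$ together with the hyperplane of slope $b$ through it. For a function $f$ on triples, define
$$\Gamma(\alpha,\beta)=\iiint f(a+\alpha,\,b+\beta,\,y+\alpha\cdot b)\,f(a,b,y)\,da\,db\,dy.$$
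This measures pairs of triples in which the point of the first lies on the hyperplane of the second.

**LEMMA 6.** *If $f\ge0$ is smooth and supported in a ball of radius $O(1)$ about the origin, then*
$$\iint\Gamma(\alpha,\beta)\,(|\alpha||\beta|)^{-m/2}\,d\alpha\,d\beta\gtrsim\Big(\int f\Big)^2.$$

**PROOF.** *Case 1: $m\le4$.* Put $\gamma=m/2\le2$. Every bounded, compactly supported function $H$ on $\mathbb R^m$ satisfies
$$\iint H(p)\overline{H(q)}\,\frac{|p|^{-\gamma}+|q|^{-\gamma}}{|p-q|^\gamma}\,dp\,dq\ \ge\ \Big|\int H(p)|p|^{-\gamma}dp\Big|^2.\tag{4}$$
This is a relative of the operator inequality of Chen and Siedentop [5]. To verify it, note that the difference of the two kernels is
$$|p|^{-\gamma}|q|^{-\gamma}\cdot|p-q|^{-\gamma}\cdot\big(|p|^\gamma+|q|^\gamma-|p-q|^\gamma\big).$$
The first factor has rank one, the second is a positive mixture of Gaussian kernels, and the third is positive semidefinite by Section 2.3. Their product is positive semidefinite by the Schur product theorem. All integrals converge absolutely because $\gamma<m$.

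Now define
$$H_{\lambda,\xi}(a)=\iint f(a,b,y)\,e^{i(\lambda a\cdot b-\lambda y-\xi\cdot b)}\,db\,dy.$$
Parseval's identity in $y$ and then in $b$ gives, with $a'=a+\alpha$,
$$\Gamma(\alpha,\beta)=(2\pi)^{-m-1}\iiint H_{\lambda,\xi}(a')\overline{H_{\lambda,\xi}(a)}\,e^{i(\xi-\lambda a')\cdot\beta}\,da\,d\xi\,d\lambda.$$
Since $\gamma=m/2$, the Fourier transform of $|\beta|^{-\gamma}$ is a positive multiple of $|\xi|^{-\gamma}$. The quantity in the lemma is therefore a positive multiple of
$$\iint\!\!\iint H_{\lambda,\xi}(a')\overline{H_{\lambda,\xi}(a)}\,|a'-a|^{-\gamma}\,|\xi-\lambda a'|^{-\gamma}\,da'\,da\,d\xi\,d\lambda.$$
This converges absolutely, because $H_{\lambda,\xi}$ decays rapidly in $(\lambda,\xi)$.

The quantity is real, so we may replace $|\xi-\lambda a'|^{-\gamma}$ by its average with $|\xi-\lambda a|^{-\gamma}$. Applying (4) with the origin at $\xi/\lambda$ gives the lower bound
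$$\frac12\iint|\lambda|^\gamma\,\Big|\int H_{\lambda,\xi}(a)\,|\xi-\lambda a|^{-\gamma}da\Big|^2d\xi\,d\lambda.$$
When $|\lambda|$ and $|\xi|$ are below a small constant, we have $\mathrm{Re}\,H_{\lambda,\xi}(a)\ge\frac12\iint f\,db\,dy$, and $|\xi-\lambda a|\le1$ on the support. This region alone contributes $\Omega((\int f)^2)$.

*Case 2: $m\ge5$.* Write $m=2k+\ell$ with $\ell\in\{3,4\}$. Take an orthogonal decomposition $\mathbb R^m=V\oplus W\oplus Z$ with dimensions $k,k,\ell$. For fixed $(a_W,b_V)$, apply Case 1 in $Z$ to the function
$$(a_Z,b_Z,y)\mapsto\iint f(a,b,y+a_V\cdot b_V)\,da_V\,db_W.$$
Integrating over $(a_W,b_V)$ and using Cauchy–Schwarz yields
$$\int_{V\oplus Z}\int_{W\oplus Z}\Gamma(\alpha,\beta)\,(|\alpha_Z||\beta_Z|)^{-\ell/2}\,d\beta\,d\alpha\gtrsim\Big(\int f\Big)^2.$$

Average this over all orthogonal images of the decomposition. Since $\Gamma\ge0$, it suffices to show that the averaged measure is at most a constant times $(|\alpha||\beta|)^{-m/2}d\alpha\,d\beta$.

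Both measures are invariant under the orthogonal group, and both have radial part $(|\alpha||\beta|)^{m/2-1}d|\alpha|\,d|\beta|$. So we need only compare the laws of the cosine of the angle between $\alpha$ and $\beta$. Both laws are symmetric about 0. In the target measure, the squared cosine has law $\mathrm{Beta}(\frac12,\frac{m-1}2)$. In the averaged measure, $\alpha\cdot\beta=\alpha_Z\cdot\beta_Z$, so the squared cosine is a product of three independent variables with laws
$$\mathrm{Beta}(\tfrac\ell4,\tfrac k2),\qquad\mathrm{Beta}(\tfrac\ell4,\tfrac k2),\qquad\mathrm{Beta}(\tfrac12,\tfrac{\ell-1}2).$$

The negative logarithm of a $\mathrm{Beta}(p,q)$ variable has density proportional to $e^{-pt}(1-e^{-t})^{q-1}$. For $t\le1$, the convolution of our three densities is $O(t^{k+(\ell-1)/2-1})=O(t^{(m-3)/2})$. After multiplication by $e^{t/2}$, the first two densities are integrable and the third is bounded, because $\ell\ge3$. So the convolution is also $O(e^{-t/2})$. These are the orders of the target density on $(0,1]$ and on $[1,\infty)$, respectively. □

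### A.3 Completing the Proof

Fix a smooth $\phi\ge0$ of integral 1, supported in $(-1,1)$ and positive on $[-\frac12,\frac12]$. Write $\phi_t(\cdot)=\phi(\cdot/t)/t$.

**Step 1: Smoothing.** From the random pair $((a,y),(b,h))$, form the triple $(a,b,y)$. Add to each coordinate independent noise with a smooth density that is $O(1/r)$ and supported in $[-r,r]$. Let $\omega$ be the resulting triple, and $f$ its density.

For $0<u,v\le1$, a *$(u,v)$-box* is a set of the form
$$|a-a_0|\le u,\qquad|b-b_0|\le v,\qquad|y-a\cdot b_0-y_0|\le uv.$$
Within such a set, moving $b_0$ by $O(v)$ changes $y-a\cdot b_0$ by a constant plus $O(uv)$. Hence a box enlarged by a constant factor is covered by $O(1)$ boxes. We claim that
$$\text{every }(u,v)\text{-box has }f\text{-mass }O(K(uv)^s).\tag{5}$$

We may assume that $u,v$ are powers of two. Put $u'=\max(u,r)$, $v'=\max(v,r)$ and $t=\max(uv,r)$, so that $\tau\le u'v'\le t$. If $\omega$ lies in the box, the original triple satisfies the three inequalities with bounds $O(u')$, $O(v')$ and $O(t)$. Since $\Phi=a\cdot b+O(r)$, the original pair then lies in one of $O(t/(u'v'))$ blocks of size $u'v'$. This event has probability $O(Kt(u'v')^{s-1})$.

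Given the original pair, the noise places $\omega$ in the box with probability $O((u/u')^m(v/v')^m\,uv/t)$. The product of the two bounds is $O(K(uv)^s)$, because $m\ge s-1$. This proves (5).

**Step 2: Nearby Triples Contribute Little.** For an independent copy $\omega'$ of $\omega$, let
$$F_0=y-y'-(a-a')\cdot b'.$$
This is $F$ for the phase $a\cdot b$, the point $(a,y)$ and the query $(b',y'-a'\cdot b')$. Choose a constant $C_0$ such that $\Gamma$ is supported in $|\alpha|,|\beta|\le C_0$. For $u,v\le1$, we claim that
$$\iint_{|\alpha|\le C_0u,\ |\beta|\le C_0v}\Gamma\ \lesssim\ K(uv)^{s-1}.\tag{6}$$

The left side is the limit, as $t\to0$, of the expectation of $\phi_t(F_0)$ on the event that $|a-a'|\le C_0u$ and $|b-b'|\le C_0v$. Partition the triples into pieces $R$ as follows. First specify a grid cube of side $u$ for $a$ and a grid cube of side $v$, with corner $b_0$, for $b$. Then specify a grid interval of length $uv$ for $y-a\cdot b_0$. If $\omega\in R$, the event holds and $|F_0|\le uv$, then $\omega'$ lies in a constant-factor enlargement $R^+$ of $R$. These enlargements have bounded overlap.

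Restrict $f$ to $R^+$, and rescale by (3) with the phase $a\cdot b$ and the enlarged cubes. Let $\mu$ and $\nu$ be the resulting measures on points and on queries. Both have mass $f(R^+)\lesssim K(uv)^s$.

For $\mu$, a cube of side $1/\Lambda$ pulls back into $O(1)$ boxes of type $(u/\Lambda,v)$. For $\nu$, it pulls back into $O(1)$ boxes of type $(u,v/\Lambda)$. Indeed, such a cube confines $b$ to within $O(v/\Lambda)$ of some $b_1$, and confines $y-(a-a_0)\cdot b$ to an interval of length $O(uv/\Lambda)$. The same is then true of $y-a\cdot b_1$.

By (5), Lemma 5 applies with $M_1=O(K(uv/\Lambda)^s)$. Summing over powers of two $\Lambda\ge1$ gives
$$\int|\chi|\lesssim f(R^+)^2+K(uv)^sf(R^+)\sum_\Lambda\Lambda^{-\delta}\lesssim K(uv)^sf(R^+).$$
The rescaling divides $F_0$ by $\Theta(uv)$. By Fourier inversion, $R$ therefore contributes $O(K(uv)^{s-1}f(R^+))$ to the expectation. Summing over $R$ proves (6).

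**Step 3: Incidences at Scale $r$.** Let $\theta=K^{-4/\delta}$. Since $s-1-m/2=\delta$, inequality (6) bounds the contribution of the region $|\alpha||\beta|\le\theta$ to the integral in Lemma 6 by
$$O\Big(K\sum_{uv\lesssim\theta}(uv)^\delta\Big)=O(K\theta^{\delta/2})=O(1/K),$$
where $u,v\le1$ range over powers of two. As $K$ is large, the remaining region contributes $\Omega(1)$. Hence
$$\iint\Gamma\gtrsim\eta,\qquad\text{where }\eta=\theta^{m/2}=K^{-2m/\delta}.$$

The left side is the density of $F_0$ at 0. Because $|F(x',z')|\le r$, the original pairs satisfy $F(x,z')=F_0+O(r)$. Condition on everything except the noise in the last coordinate of $\omega$. The conditional density of $F_0$ at 0 is $O(1/r)$, and it vanishes unless $|F(x,z')|\le C_1r$, for a constant $C_1\geq 1$. Therefore
$$\Pr[\,|F(x,z')|\le C_1r\,]\gtrsim\eta r.\tag{7}$$

**Step 4: Incidences at Scale $\tau$.** Put $J(t)=\mathbb E\,\phi_t(F(x,z'))$ and $r_1=2C_1r$. By (7), $J(r_1)\gtrsim\eta$. With $\chi(\lambda)=\mathbb E\,e^{i\lambda F(x,z')}$, Fourier inversion gives
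$$|J(\tau)-J(r_1)|\le\int|\hat\phi(\tau\lambda)-\hat\phi(r_1\lambda)|\,|\chi(\lambda)|\,d\lambda.$$
The first factor of the integrand is $O(\min\{r|\lambda|,\,1,\,(\tau|\lambda|)^{-2d}\})$.

Blocks with $v=1$ are ordinary dyadic cubes of points. By the two hypotheses of Lemma 3, the laws of both $x$ and $z'$ thus give mass $O(K\max(1/\Lambda,\tau)^s)$ to every cube of side $1/\Lambda$. Lemma 5 yields
$$|J(\tau)-J(r_1)|\lesssim r+K\sum_{1\le\Lambda\le1/\tau}\min(r\Lambda,1)\Lambda^{-\delta}+K\sum_{\Lambda>1/\tau}(\tau\Lambda)^{-2d}\Lambda^{(d+1)/2}\tau^s\lesssim Kr^\delta.$$

By (1), $Kr^\delta\le\eta/K$. Since $K$ is large, $J(\tau)\gtrsim\eta$, and so $\Pr[\,|F(x,z')|<\tau\,]\gtrsim\eta\tau$. This probability exceeds $Kr\tau$, because $Kr\le\eta/K$. □
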